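# Nonnegativity Squares the Rank in Nuclear Norm Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A matrix of user-item intensities must be nonnegative, and it should have low rank if it is to be stored and queried at scale. Without the sign constraint, every matrix in the unit nuclear norm ball is within squared distance $1/k$ of a rank-$k$ matrix in the ball, which matches the rate of conditional gradient methods. We show that this law fails under nonnegativity, and we determine what replaces it. For $n\times n$ matrices with $n\ge 2k$, the worst-case squared distance is $\min\{\log n,\sqrt k\}/k$, up to a factor $k^{o(1)}$. The dimension-free rank needed for squared error $\epsilon$ therefore rises from $1/\epsilon$ to $1/\epsilon^{2-o(1)}$. The same holds for doubly nonnegative matrices. For the penalized low rank Hawkes likelihood, the best rank-$k$ model has worst-case optimality gap $\sqrt{\log n/k}$, again up to $k^{o(1)}$, over a wide range of $k$. Consequently, no method whose iterates are feasible and built from rank-one steps can converge at the rate $O(1/k)$.

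## 1 Introduction

Recurrent user activities are naturally described by a matrix of rates. Du, Wang, He and Song [1] fit such matrices by minimizing a Hawkes likelihood with nuclear norm penalties, subject to entrywise nonnegativity. The same pair of requirements appears in models of counts and in semidefinite relaxations of clustering.

Each requirement is cheap on its own. Nonnegativity is enforced by clipping. The nuclear norm is handled by conditional gradient, which reaches accuracy $O(1/k)$ with a matrix of rank $k$ [2, 3]. The goal in [1] was to keep this rate when both are present. Their analysis concerns a surrogate with two copies of the unknown, one nonnegative and one of low rank, tied by a quadratic penalty. It passes to the original problem by treating the penalty as exact. However, $\min_z\{\lambda|z|+\rho(x-z)^2\}<\lambda x$ for all $x,\lambda>0$ and finite $\rho$, so the penalty is not exact even for scalars.

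This leaves two questions: (1) *how much rank does a feasible solution need to reach a given accuracy*, and (2) *can that rank be independent of the number of users and items?* We answer both for the nonnegative part of the nuclear norm ball. A dimension-free rank exists, but it is essentially the square of the rank needed without the sign constraint. The lower bound holds for a perfectly conditioned quadratic whose unconstrained minimizer is feasible. We then carry it over to doubly nonnegative programs and to the Hawkes objective itself.

**Related Work.** Jaggi [3] proved that $\Theta(1/k)$ is the exact tradeoff between rank and accuracy when there is no sign constraint. Conditional gradient methods for additional constraints [4, 5] reach $O(1/\sqrt k)$ in objective and in constraint violation, with infeasible iterates. Song and Ng [6] compute nonnegative low rank approximations by alternating projections, and Zhang [7] shows that nonnegative factors can create spurious local minima. Lower bounds on nonnegative rank, such as [8], do not apply here because our factors may have any sign.

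The upper bound $\log n/k$ is a routine consequence of the Johnson–Lindenstrauss lemma [9], in the spirit of [10]. Our dimension-free upper bound adds a quantization step similar to the sketches of Alon and Klartag [11]. The lower bounds are the main contribution. The known optimality results for dimension reduction [11, 12] assume that *every* inner product is preserved. We must rule out matrices that keep only the signs, the norm and the mean square accuracy.

## 2 Background on Nonnegative Low Rank Models

In the model of [1], an observed pair $e=(u,i)\in\mathcal O$ generates events on $[0,T]$ with intensity $\Lambda_e+A_e\sum_{t_j<t}\exp(-(t-t_j)/\sigma)$. The parameters minimize, over $n\times n$ matrices $\Lambda,A\ge0$,

$$F(\Lambda,A)=-\frac1{|\mathcal O|}\sum_{e\in\mathcal O}\sum_j\log(\Lambda_e+A_e\phi_{e,j})+\langle\Psi_1,\Lambda\rangle+\langle\Psi_2,A\rangle+\lambda\|\Lambda\|_*+\beta\|A\|_*. \tag{1}$$

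Here $\lambda,\beta>0$, and $\phi_{e,j}\ge0$ is the excitation at the $j$-th event, with $\phi_{e,1}=0$. The matrices $\Psi_1,\Psi_2\ge0$ vanish outside $\mathcal O$. On $\mathcal O$ they hold $T/|\mathcal O|$ and the integrated excitation divided by $|\mathcal O|$, respectively. We also study the feasible sets

$$\mathcal K_n=\{X\in\mathbb R^{n\times n}:X\ge0,\ \|X\|_*\le1\},\qquad \mathcal D_n=\{X\in\mathcal K_n:X\succeq0\}.$$

We use three standard results.

- **Dimension reduction** [9]. For $0<\delta<1$, any $N\ge2$ vectors can be replaced by vectors of the same lengths in dimension $O(\delta^{-2}\log N)$, so that each inner product changes by at most $\delta$ times the product of the two lengths.
- **Sudakov's inequality** [13]. If $\Sigma\succeq0$ and $\operatorname{tr}\Sigma\le1$, every $\epsilon$-separated subset of $\{\Sigma^{1/2}x:|x|\le1\}$ has at most $\exp(C/\epsilon^2)$ points.
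- **Marton's inequality** [14]. Let $P$ be a product measure on $H$ finite coordinates. Any $\mu$ can be coupled with $P$ so that the expected fraction of differing coordinates is at most $\sqrt{\mathrm{KL}(\mu\|P)/(2H)}$.

The letters $c,C$ denote positive absolute constants, and $\gamma_k$ denotes a quantity $\exp(-C\sqrt{\log k})=k^{-o(1)}$. The constants may change between occurrences.

## 3 A Hard Intensity Matrix

In this section, we construct a nonnegative matrix $X=S+L$. The part $L$ has low rank and is visible in the Frobenius norm. The part $S$ is almost invisible in that norm, but it is needed to cancel the negative entries of $L$. We arrange that any substitute for $S$ with nearly the same nuclear norm is essentially a linear sketch of $S$. The errors of this sketch then make a nearly empty block of $X$ negative.

Fix a large $k$ and an integer $1\le H\le\sqrt k$. Set

$$J=\lceil16\log_2k\rceil,\qquad p=2^{3J},\qquad\delta=J^{-7}.$$

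### 3.1 Features from Quadratic Polynomials

Let $\mathcal Q$ be the additive group of polynomial functions of degree at most two on $\mathbb F_2^{3J}$. For $w\in\mathcal Q$ and $z=(z_1,\dots,z_H)\in\mathcal Q^H$, define vectors in $\mathbb R^p$ by

$$\chi(w)=\big((-1)^{w(x)}\big)_{x\in\mathbb F_2^{3J}},\qquad\omega(z)=H^{-1/2}\sum_{m=1}^H\chi(z_m).$$

Under the uniform measure, the coordinates $\chi_x$ are orthonormal and have mean zero. So do the coordinates $\omega_x$. This use of low-degree polynomials comes from the short code [15].

### 3.2 Linking the Levels

For $1\le i\le J$, let $G_i$ be the diagonal matrix with entries $g_i(x)=(-1)^{x_{3i-2}x_{3i-1}x_{3i}}$. We apply these gates one at a time, as in Kitaev's clock construction [16]. For $0\le i\le J$, put

$$\zeta_i(z)=p^{-1/2}G_i\cdots G_1\,\omega(z),\qquad\xi_i(z)=\frac{\zeta_i(z)}{\max\{1,|\zeta_i(z)|\}}.$$

Users and items are both indexed by $\Omega=\{0,\dots,J\}\times\mathcal Q^H$, so $\log|\Omega|\le CHJ^2$. For a matrix $M$ on $\Omega\times\Omega$, write $M_{ij}(z,z')$ for its block at levels $(i,j)$. We use the normalized norms

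$$\|M\|_1=\|M\|_*/|\Omega|,\qquad\|M\|_2=\|M\|_F/|\Omega|.$$

Let $S_{ij}(z,z')=\langle\xi_i(z),\xi_j(z')\rangle$. Then $|S|\le1$ entrywise, $\|S\|_1\le1$ and $\|S\|_2\le p^{-1/2}$. We call $(0,J)$ the *dark block*. Lemma 1 in the appendix shows that $|S_{0J}|\le1/k$ entrywise.

### 3.3 The Low Rank Part

Apply dimension reduction with accuracy $\delta$ to the vectors $\xi_i(z)$, and let $\tilde S$ be the new Gram matrix. Define

$$L_{0J}=1/k,\qquad L_{ij}=\delta-\tilde S_{ij}\ \text{ on all other blocks},\qquad X=S+L.$$

The matrix $L$ is $\delta-\tilde S$, minus the restriction of this matrix to the dark block, plus a constant on that block. Its rank is therefore at most $d=\lceil CHJ^2\delta^{-2}\rceil$, and it factors through vectors of length at most $\sqrt3$. Hence

$$0\le X\le2\delta,\qquad X_{0J}\le2/k,\qquad\|X\|_1\le4.$$

The following property drives all our lower bounds. Its proof is in the appendix.

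**Proposition 1.** *Let $k$ be sufficiently large. Suppose $Y\ge0$ has rank at most $k$ and $\|Y\|_1\le\|X\|_1+7\delta$. Then at least one of the following holds:*

*(i) the average of $\min\{1,(Y-X)^2\}$ over all entries is at least $\gamma_k/H$;*

*(ii) the average of $Y$ over the dark block is at least $\gamma_k\sqrt{H/k}$.*

## 4 Rank Versus Accuracy

We now give a rounding procedure and show that it is essentially optimal.

### 4.1 Feasible Rounding

The procedure starts from a balanced factorization $X_{ui}=\langle x_u,y_i\rangle$ with $\sum_u|x_u|^2=\sum_i|y_i|^2=\|X\|_*$. Zero rows and columns are left unchanged.

> **Algorithm 1:** Nonnegative rank reduction of $X\in\mathcal K_n$
>
> 1. Let $\Sigma=\sum_iy_iy_i^\top$. Cluster the points $\Sigma^{1/2}x_u/|x_u|$ around a maximal $k^{-1/4}$-separated subset of them. Cluster the items in the same way.
> 2. Replace each $x_u$ by $|x_u|$ times the mean of the directions $x_v/|x_v|$ in its cluster, weighted by $|x_v|^2$. Do the same for the items.
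> 3. Apply dimension reduction to the distinct directions that remain, with target dimension $k-1$. Let $\tau$ be its accuracy and $\tilde x_u,\tilde y_i$ the resulting vectors.
> 4. Return $Y_{ui}=(\langle\tilde x_u,\tilde y_i\rangle+\tau|\tilde x_u||\tilde y_i|)/(1+\tau)$.

### 4.2 Constrained Formulation

For a set $\mathcal C$ of matrices, define

$$\mathcal E_k(\mathcal C)=\max_{X\in\mathcal C}\ \min_{Y\in\mathcal C,\ \operatorname{rank}Y\le k}\|X-Y\|_F^2.$$

**Theorem 1.** *For all $k\ge2$ and $n\ge2k$,*

$$\gamma_k\,\frac{\min\{\log n,\sqrt k\}}k\ \le\ \mathcal E_k(\mathcal K_n)\ \le\ C\,\frac{\min\{\log n,\sqrt k\}}k. \tag{2}$$

*In particular, $\sup_n\mathcal E_k(\mathcal K_n)=k^{-1/2+o(1)}$.*

**Theorem 2.** *The bounds (2) also hold for $\mathcal E_k(\mathcal D_n)$.*

**Remark.** Consider any method whose $k$-th iterate is feasible and is a linear combination of $O(k)$ rank-one matrices. On the objective $\|Y-X\|_F^2$, its dimension-free rate is at best $k^{-1/2-o(1)}$, however those matrices are found. For convex objectives that are 1-Lipschitz in the Frobenius norm, the worst-case gap at rank $k$ is exactly $\sqrt{\mathcal E_k}$. The dimension-free exponent for that class is thus $1/4$, compared with $1/2$ without nonnegativity.

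### 4.3 Hawkes Formulation

Let $(\Lambda^*,A^*)$ minimize (1). Let $\mathrm{Gap}_k$ be the least value of $F(\Lambda,A)-F(\Lambda^*,A^*)$ over nonnegative $\Lambda,A$ of rank at most $k$. We measure it against the scale

$$s=(\lambda+\|\Psi_1\|_{\rm op})\|\Lambda^*\|_*+(\beta+\|\Psi_2\|_{\rm op})\|A^*\|_*.$$

**Theorem 3.** *Every instance of (1) with $n\ge2$ and $k\ge C\log n$ satisfies $\mathrm{Gap}_k\le Cs\sqrt{\log n/k}$. Conversely, if $k\ge C$ and $\log n\ge C\log^2k$, there is an instance with at most $n$ users and items, and with all pairs observed, for which $\mathrm{Gap}_k>0$ and*

$$\mathrm{Gap}_k\ \ge\ \gamma_k\,s\,\min\Big\{\sqrt{\log n/k},\ k^{-1/3}\Big\}.$$

**Remark.** The two bounds agree up to $k^{o(1)}$ for $\log^3n\le k\le\exp(c\sqrt{\log n})$. The gap is larger than in Theorem 1 because the likelihood charges linearly for intensity placed on nearly silent pairs.

## 5 Conclusions

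We have determined, up to $k^{o(1)}$, the tradeoff between rank and accuracy on the nonnegative nuclear norm ball and on its doubly nonnegative part. The rates available for the two constraints separately cannot be attained together by a single low rank matrix. These bounds concern the rank of the output, so they do not limit the running time of methods that return dense matrices. The lower bound tolerates only a slight increase of the nuclear norm. The exponent remains open when the norm of the approximation is unrestricted.

## 6 Appendix

For a vector-valued function $f$, write $\|f\|^2=\mathbb E|f|^2$. A *uniform coupling* is a random pair $(z,z')$ in which each member is uniform on $\mathcal Q^H$. All $o(1)$ terms are as $k\to\infty$, uniformly in $H$.

### 6.1 Properties of the Features

For independent uniform $w,w'$, we have $\mathbb E\langle\chi(w),\chi(w')\rangle^2=p$. Therefore

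$$\Big\|\frac1{Hp}\sum_{m\ne m'}|\langle\chi(z_m),\chi(z_{m'})\rangle|\Big\|\le\frac H{\sqrt p}\le\delta. \tag{3}$$

In particular, $\|\zeta_i-\xi_i\|\le\big\||\zeta_i|^2-1\big\|\le\delta$.

**Lemma 1.** *Every entry of $S_{0J}$ has absolute value at most $1/k$.*

*Proof.* We follow [17]. The Gowers norm $U^3$ bounds the correlation with every quadratic phase, and it is multiplicative over disjoint sets of variables. The third derivative of $x_1x_2x_3$ is the determinant, modulo two, of the three directions. Since $|GL_3(\mathbb F_2)|=168$,

$$\|g_i\|_{U^3}^8=1-2\cdot168/512<1/2.$$

Thus $g_1\cdots g_J$ has correlation at most $2^{-J/8}\le k^{-2}$ with every $(-1)^w$, $w\in\mathcal Q$. The inner product $\langle\zeta_0(z),\zeta_J(z')\rangle$ is $1/H$ times a sum of $H^2$ such correlations. Passing from $\zeta$ to $\xi$ only shrinks it. $\square$

**Lemma 2.** *For each $1\le i\le J$ there is a uniform coupling whose operator $M_if(z)=\mathbb E[f(z')\mid z]$ is self-adjoint, satisfies $M_i\omega_x=\frac1{10}g_i(x)\omega_x$, and has norm at most $1/16$ on the orthogonal complement of the constants and the $\omega_x$.*

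*Proof.* Put $\hat x=(1,x)$. Every character of $\mathcal Q$ is a product $\prod_{x\in B}\chi_x$, and it is determined by the matrix $N_B=\sum_{x\in B}\hat x\hat x^\top$ over $\mathbb F_2$. If $\ell,\ell'$ are independent uniform affine functions, the mean of this character at $\ell\ell'$ is $2^{-\operatorname{rank}N_B}$.

Rank zero gives the trivial character. If the rank is one, symmetry gives $N_B=vv^\top$ with $v\neq 0$. The diagonal of $N_B$ equals its first row, so the first coordinate of $v$ is $1$. The character is then a single $\chi_x$.

The Fourier coefficients of $g_i$ are $3/4$ and seven numbers $\pm1/4$, with absolute sum $5/2$. Absorbing their signs into constant terms, we obtain a random affine function $\ell_0$ with $\mathbb E(-1)^{\ell_0(x)}=\frac25g_i(x)$.

Let $\nu=\ell_0+\ell_1\ell_1'+\ell_2\ell_2'$, where all five functions are independent and the last four are uniform affine. Then $\mathbb E\chi_x(\nu)=g_i(x)/10$. Every other nontrivial character has mean at most $1/16$ in absolute value.

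Set $z'_m=z_{\pi(m)}+\nu_m$, where $\pi$ is a uniform permutation and the $\nu_m$ are independent copies of $\nu$. The operator $M_i$ is the product of a convolution and the symmetrization projector, which are self-adjoint and commute. On the span of the functions $\chi_x(z_m)$, symmetrization projects onto the span of the $\omega_x$. On every other nontrivial character of $\mathcal Q^H$, the convolution multiplier is at most $\max\{1/16,1/100\}$ in absolute value. $\square$

**Lemma 3.** *Let $w\in\mathcal Q$ and $z\in\mathcal Q^H$ be independent and uniform. For every even $q\ge2$ and every $p\times p$ matrix $B$,*

$$\|\chi(w)^\top B\,\omega(z)\|_{L^q}\le4^q\|B\|_F.$$

*Proof.* We use the link between such moments and self-dual codes, familiar from stabilizer states [18]. Let $f=\sum_xc_x\chi_x$. Then $\mathbb Ef^q$ is the sum of $c_{x^1}\cdots c_{x^q}$ over the tuples with $\sum_j\hat x^j(\hat x^j)^\top=0$.

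For such a tuple, the rows of the matrix $[\hat x^1,\dots,\hat x^q]$ span a self-orthogonal binary code of length $q$. This code lies in a self-dual code, and there are at most $2^{q^2/2}$ self-dual codes.

In a self-dual code, the complement of an information set is again an information set. So among the tuples whose rows lie in a fixed such code, one half of the points determines the other half bijectively. By Cauchy–Schwarz, these tuples contribute at most $|c|^q$ in absolute value. Thus $\|f\|_{L^q}\le2^{q/2}|c|$.

The variable $f(w)$ is symmetric, because $f(w+1)=-f(w)$. The Khintchine and Minkowski inequalities then give $\|c^\top\omega\|_{L^q}\le\sqrt q\,2^{q/2}|c|\le2^q|c|$. Apply this with $c=B^\top\chi(w)$. Finally, Minkowski's inequality gives $\big\||B^\top\chi|\big\|_{L^q}\le2^{q/2}\|B\|_F$. $\square$

### 6.2 Proof of Proposition 1

Suppose the average in (i) is at most $\delta^6/d$. Otherwise (i) holds, since $d/\delta^6=HJ^{O(1)}$. We prove (ii) in four steps.

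**Step 1: removing the low rank part.** Factor $Y$ so that the row vectors and the column vectors each have mean squared length $\|Y\|_1\le5$. Call a row or column *heavy* if its vector is longer than $1/\delta$. Heavy rows form a fraction at most $5\delta^2$ of $\Omega$, and hence at most $\delta$ of each level. The same holds for columns.

Let a bar denote the operation of zeroing all heavy rows and columns, and put $R=\bar Y-\bar L$. Its rank is at most $k+d\le2k$. Since $|\bar Y-\bar X|\le\delta^{-2}$ entrywise,

$$\|R\|_2\le\|\bar Y-\bar X\|_2+\|S\|_2\le2\delta/\sqrt d.$$

Let $R^\perp$ be obtained from $R$ by projecting away the column space and the row space of $\bar L$. Then $\|R-R^\perp\|_1\le2\sqrt d\|R\|_2\le4\delta$, and $\|\bar L+R^\perp\|_1=\|\bar L\|_1+\|R^\perp\|_1$. It follows that

$$\|\bar L\|_1+\|R\|_1-8\delta\le\|\bar Y\|_1\le\|Y\|_1\le\|L\|_1+1+7\delta.$$

The bounded factorization of $L$ gives $\|L-\bar L\|_1=O(\delta)$. Thus $\|R\|_1\le1+O(\delta)$.

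Nonnegativity of $Y$ gives $R\ge-\bar L$. Off the dark block, this implies $R\ge\bar S-2\delta$. By (3), for every uniform coupling and all $(i,j)\ne(0,J)$,

$$\mathbb ER_{ij}(z,z')\ge\mathbb E\langle\zeta_i(z),\zeta_j(z')\rangle-O(\delta). \tag{4}$$

On the dark block, we have

$$-1/k\le R_{0J}\le Y_{0J}. \tag{5}$$

Also, every block of $R$ has average at most $(J+1)\|R\|_2=O(\delta)$.

**Step 2: the factors of $R$ are almost linear.** Take a balanced factorization $R_{ij}(z,z')=\langle a_i(z),b_j(z')\rangle$ in $\mathbb R^{2k}$. The averages over $i$ of $\|a_i\|^2$ and of $\|b_i\|^2$ are at most $1+O(\delta)$. Applying (4) with $z'=z$ gives $\mathbb E\langle a_i,b_i\rangle\ge1-O(\delta)$ for each $i$. With $\theta=\sqrt{J\delta}=J^{-3}$, we obtain

$$\|a_i-b_i\|=O(\theta),\qquad\|a_i\|^2=1+O(\theta),\qquad|\mathbb Ea_i|^2=O(\theta).$$

The last estimate holds because $\langle\mathbb Ea_i,\mathbb Eb_i\rangle$ is the average of $R_{ii}$.

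Decompose $a_i=\mathbb Ea_i+W_i\omega+e_i$ orthogonally, with $W_i\in\mathbb R^{2k\times p}$. Applying (4) to the coupling of Lemma 2 yields

$$\tfrac1{10}-O(\theta)\le\tfrac1{10}\langle W_{i-1},W_iG_i\rangle+\tfrac1{32}\big(\|e_{i-1}\|^2+\|e_i\|^2\big).$$

Since $\|W_i\|_F^2\le1+O(\theta)-\|e_i\|^2$, this rearranges to

$$\tfrac1{20}\|W_{i-1}-W_iG_i\|_F^2+\big(\tfrac1{20}-\tfrac1{32}\big)\big(\|e_{i-1}\|^2+\|e_i\|^2\big)=O(\theta).$$

Over all $J$ levels, the errors add up to $O(J\sqrt\theta)=o(1)$. Write $a=a_0$, $b=b_J$, $W=W_0$ and $G=G_1\cdots G_J$. We have shown

$$\|a-W\omega\|=o(1),\qquad\|b-WG\omega\|=o(1),\qquad\|W\|_F=1+o(1). \tag{6}$$

Moreover, (4) on the block $(J,J)$ shows that every uniform coupling satisfies

$$\mathbb E|b(z')-b(z'')|^2\le\mathbb E|\zeta_J(z')-\zeta_J(z'')|^2+o(1). \tag{7}$$

**Step 3: steering toward negative entries.** We build a uniform coupling that lowers $\langle a(z),b(z')\rangle$. As in posterior matching [19], each coordinate of $z$ reveals a little about $z'$ while remaining independent of the earlier coordinates.

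Let $a-\mathbb Ea=\sum_{m=1}^H\Delta_m(z_{\le m})$ be the martingale decomposition under the uniform measure. Draw $z'$ uniformly, and suppose $z_{<m}$ has been generated. Let $\mathbb E_m$ denote expectation given $z_{<m}$, when $z'$ has its conditional law and $z_m$ is an *independent uniform* variable. Put

$$D_m=\langle\Delta_m,\ b(z')-\mathbb E_mb(z')\rangle.$$

Let $\sigma_m$ be $\operatorname{sign}D_m$ after centering in $z_m$ and then in $z'$. This double centering is an orthogonal projection under $\mathbb E_m$, and it maps $\langle\Delta_m,b\rangle$ to $D_m$. Hence

$$|\sigma_m|\le4,\qquad\mathbb E_m\sigma_m^2\le1,\qquad\mathbb E_m[\sigma_m\langle\Delta_m,b\rangle]=\mathbb E_m|D_m|.$$

Set $\kappa=1/100$. Given $(z_{<m},z')$, generate $z_m$ with density $1-\kappa\sigma_m$ relative to the uniform measure. Because $\sigma_m$ is centered in $z'$, the coordinate $z_m$ is uniform given $z_{<m}$. So $z$ is uniform.

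Define $\mu=\frac1H\sum_m\mathbb E\,\mathbb E_m|D_m|$. Then

$$\mathbb E\langle a(z),b(z')\rangle=\langle\mathbb Ea,\mathbb Eb\rangle-\kappa H\mu.$$

By (5), the left side is at least $-1/k$, and $\langle\mathbb Ea,\mathbb Eb\rangle$ is at most the average of $Y_{0J}$. Therefore

$$\text{average of }Y_{0J}\ \ge\ \kappa H\mu-1/k. \tag{8}$$

The KL divergence is at most the $\chi^2$ divergence, so each step reveals mutual information at most $\kappa^2$. By the chain rule, $I(z';z_{<m})\le\kappa^2H$ for every $m$.

**Step 4: bounding $\mu$ from below.** Fix $m$. Given $z_{<m}$, use Marton's inequality to couple $z'$ with a uniform point $z''$. Extend $\mathbb E_m$ to include $z''$, keeping $z_m$ independent of $(z',z'')$.

By the information bound and Jensen's inequality, the set $B$ of coordinates where $z'$ and $z''$ differ has $\mathbb E|B|\le\kappa H$. Expanding squares and using (3),

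$$\mathbb E|\zeta_J(z')-\zeta_J(z'')|^2\le\frac2{Hp}\mathbb E\Big|\sum_{j\in B}\chi(z'_j)\Big|^2+\frac2{Hp}\mathbb E\Big|\sum_{j\in B}\chi(z''_j)\Big|^2\le4\kappa+o(1).$$

With (6) and (7), this gives $\mathbb E|b(z')-WG\omega(z'')|^2\le4\kappa+o(1)$.

Define two $2k\times p$ matrices that depend on $z_{<m}$:

$$U_m=\mathbb E_m[\Delta_m\chi(z_m)^\top],\qquad V_m=\mathbb E_m[b(z')\omega(z'')^\top].$$

The martingale differences of $W\omega$ are $H^{-1/2}W\chi(z_m)$, and $z''$ is uniform given $z_{<m}$. Bessel's inequality therefore gives

$$\frac1H\sum_m\mathbb E\|\sqrt H\,U_m-W\|_F^2=o(1),\qquad\mathbb E\|V_mG-W\|_F^2\le4\kappa+o(1).$$

Consequently,

$$\frac1H\sum_m\mathbb E\langle\sqrt H\,U_m,V_mG\rangle\ge1-2\sqrt\kappa-o(1)\ge\frac12.$$

We now use the rank. The matrix $U_m^\top V_m$ has rank at most $2k$ and $G$ is orthogonal, so $\langle U_m,V_mG\rangle\le\sqrt{2k}\,\|U_m^\top V_m\|_F$. Thus

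$$\frac1H\sum_m\mathbb E\|U_m^\top V_m\|_F\ge\frac1{2\sqrt{2Hk}}. \tag{9}$$

On the other hand, $U_m^\top V_m=\mathbb E_m[D_m\,\chi(z_m)\omega(z'')^\top]$. By Lemma 3 and duality, its Frobenius norm is at most $4^q$ times the $L^{q/(q-1)}$ norm of $D_m$ under $\mathbb E_m$. Interpolating,

$$\|U_m^\top V_m\|_F\le4^q(\mathbb E_m|D_m|)^{1-2/q}\Big(\sqrt{\mathbb E_mD_m^2}\Big)^{2/q}.$$

Independence under $\mathbb E_m$ and Cauchy–Schwarz give $\mathbb E\sqrt{\mathbb E_mD_m^2}\le\|a\|\|b\|\le2$. We average over $m$ and $z_{<m}$, using Hölder's inequality, and compare with (9):

$$\mu^{1-2/q}\ge4^{-q-1}(2Hk)^{-1/2}.$$

Choose an even $q\ge4$ of order $\sqrt{\log k}$. Since $H\le\sqrt k$, we obtain $\mu\ge\gamma_k(Hk)^{-1/2}$. Substituting into (8) proves (ii). $\square$

### 6.3 Proofs of the Theorems

**Theorem 1.** *For $k\ge2$ and $n\ge2k$, the quantity $\mathcal E_k(\mathcal K_n)$ satisfies (2).*

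*Proof.* For the upper bound we analyze Algorithm 1. Step 2 replaces $X$ by $X'=\Pi X\Pi'$. Here $\Pi$ is the orthogonal projector onto the span of the restrictions of $(|x_u|)_u$ to the user clusters, and $\Pi'$ is defined likewise for the items. Both projectors are entrywise nonnegative, so $X'\ge0$. They also do not increase the Frobenius norms of the factors.

Orthogonal projection is at least as accurate as replacing each direction by its cluster center. Hence $\|X-\Pi X\|_F\le k^{-1/4}$, the same holds for the items, and $\|X-X'\|_F\le2k^{-1/4}$.

By Sudakov's inequality, at most $\exp(C\sqrt k)$ directions remain. So we may take $\tau^2=C/\sqrt k$. The output $Y$ is nonnegative, and it has rank at most $k$ and nuclear norm at most one. In terms of the factors after Step 2, $|Y_{ui}-X'_{ui}|\le2\tau|x_u||y_i|$. Thus $\|X-Y\|_F^2\le C/\sqrt k$.

Skipping Steps 1 and 2 gives the bound $C\log n/k$ instead. In either case, if $\tau\ge1$ then $Y=0$ suffices.

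For the lower bound, we may pad an example with zeros, because taking a submatrix increases neither rank nor nuclear norm. The matrix $I_{2k}/(2k)$ gives $\mathcal E_k\ge1/(4k)$. This proves the claim when $k$ is bounded or $\log n=O(\log^2k)$.

Otherwise, choose $H=\lfloor\min\{c\log n/\log^2k,\sqrt k\}\rfloor\ge1$, with $c$ small enough that $2|\Omega|\le n$. Take $X$ from Section 3. Let $Y\ge0$ have rank at most $k$ and $\|Y\|_1\le\|X\|_1+7\delta$. Proposition 1 gives

$$\|X-Y\|_2^2\ge\min\Big\{\frac{\gamma_k}H,\ \frac{(\gamma_k\sqrt{H/k}-2/k)^2}{(J+1)^2}\Big\}\ge\gamma_k\frac Hk. \tag{10}$$

Since $\|X\|_1\le4$, the matrix $X/\|X\|_*$ proves the lower bound. $\square$

**Theorem 2.** *For $k\ge2$ and $n\ge2k$, the quantity $\mathcal E_k(\mathcal D_n)$ satisfies (2).*

*Proof.* For the upper bound, run Algorithm 1 with the same vectors and clusters on both sides. Its output is then positive semidefinite. The diagonal example also lies in $\mathcal D_n$.

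In the remaining case, take $H$ and $X$ as in the previous proof. Let $P=(XX^\top)^{1/2}$ and $Q=(X^\top X)^{1/2}$. Put $\alpha_u=\sqrt{P_{uu}}$, $\alpha'_i=\sqrt{Q_{ii}}$ and

$$Z=\begin{pmatrix}P+\alpha\alpha^\top&X\\X^\top&Q+\alpha'\alpha'^\top\end{pmatrix}.$$

This matrix is positive semidefinite and nonnegative, with trace $4\|X\|_*$. Let $Z'$ be doubly nonnegative, with rank at most $k$ and $\operatorname{tr}Z'\le\operatorname{tr}Z$. We claim that $\|Z-Z'\|_F^2\ge|\Omega|^2\gamma_kH/k$. We may assume $\|Z-Z'\|_F\le\delta|\Omega|$, since the claim is immediate otherwise.

Let $\Pi$ project away the two directions $(\alpha,0)$ and $(0,\alpha')$. Then

$$\operatorname{tr}(\Pi Z'\Pi)\le\operatorname{tr}(\Pi Z\Pi)+2\delta|\Omega|\le2\|X\|_*+2\delta|\Omega|.$$

The off-diagonal block of $\Pi Z'\Pi$ has nuclear norm at most half of this trace. It differs from the off-diagonal block $Y$ of $Z'$ by two matrices of rank at most one. Each of them has norm at most $\|Y\|_F\le3\delta|\Omega|$. Hence $\|Y\|_1\le\|X\|_1+7\delta$, and (10) proves the claim. Dividing $Z$ by its trace finishes the proof. $\square$

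**Theorem 3.** *For $n\ge2$ and $k\ge C\log n$, we always have $\mathrm{Gap}_k\le Cs\sqrt{\log n/k}$. For $k\ge C$ and $\log n\ge C\log^2k$, some fully observed instance of size at most $n$ has a positive gap of at least $\gamma_ks\min\{\sqrt{\log n/k},k^{-1/3}\}$.*

*Proof.* Take a balanced factorization of $\Lambda^*$, and reduce its dimension to $k-1$ with accuracy $\tau=O(\sqrt{\log n/k})$. Set $\Lambda_{ui}=\langle\tilde x_u,\tilde y_i\rangle+\tau|x_u||y_i|$. Then

$$\Lambda^*_{ui}\le\Lambda_{ui}\le\Lambda^*_{ui}+2\tau|x_u||y_i|,\qquad\|\Lambda\|_*\le(1+\tau)\|\Lambda^*\|_*.$$

Treat $A^*$ in the same way. The logarithmic terms of (1) can only improve. The linear terms grow by at most $2\tau(\|\Psi_1\|_{\rm op}\|\Lambda^*\|_*+\|\Psi_2\|_{\rm op}\|A^*\|_*)$. Thus $\mathrm{Gap}_k\le2\tau s$.

For the lower bound, take $X$ from Section 3 with $H=\lfloor\min\{c\log n/\log^2k,k^{1/3}\}\rfloor$. Then $1/H\ge\sqrt{H/k}$. For $0\le x\le1$ and $y\ge0$, the quantity $(\sqrt y-\sqrt x)^2$ is at least $\frac19\min\{1,(y-x)^2\}$, and it is also at least $y/2-x$. By Proposition 1, every $Y\ge0$ of rank at most $k$ with $\|Y\|_1\le\|X\|_1+\delta$ satisfies

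$$\operatorname{avg}(\sqrt Y-\sqrt X)^2\ge g:=\gamma_k\sqrt{H/k}, \tag{11}$$

where the square roots are entrywise.

Observe all pairs in $\Omega\times\Omega$. Give pair $e$ any $\lfloor TX_e\rfloor$ distinct event times, and write $\hat X_e=\lfloor TX_e\rfloor/T$. Set $\lambda=\lambda'T/|\Omega|$ with $\lambda'=g/100$. Up to an additive constant, $F(Y,0)/T$ equals

$$\Phi(Y)=\operatorname{avg}\big(\hat X\log(\hat X/Y)-\hat X+Y\big)+\lambda'\|Y\|_1.$$

We have $\Phi(X)\le1/T+\lambda'\|X\|_1\le1/T+g/25$. The first term of $\Phi(Y)$ is at least

$$\operatorname{avg}\big(\sqrt Y-\sqrt{\hat X}\big)^2\ge\tfrac12\operatorname{avg}(\sqrt Y-\sqrt X)^2-1/T.$$

Let $Y\ge0$ have rank at most $k$. Either $\|Y\|_1>\|X\|_1+\delta$, so that $\Phi(Y)\ge\lambda'(\|X\|_1+\delta)$, or (11) gives $\Phi(Y)\ge g/2-1/T$. For sufficiently large $T$, both cases yield

$$\Phi(Y)-\Phi(X)\ge\lambda'\delta/2.$$

It remains to choose $\beta$. Consider the sublevel set $\{F\le F(X,0)+T\}$ for $\beta=1$. It is compact, and it contains the corresponding set for every larger $\beta$. Because $\phi_{e,1}=0$, the entry $\Lambda_e$ is bounded away from zero on this set for every pair that has an event. The likelihood is therefore uniformly Lipschitz in $A$ for these $\Lambda$. For large $\beta$, replacing a nonzero $A$ by $0$ strictly improves every point of the sublevel set.

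Thus $A^*=0$ and $\mathrm{Gap}_k\ge T\lambda'\delta/2$. Also, $\Phi(\Lambda^*)\le\Phi(X)$ gives $\|\Lambda^*\|_1\le5$. Since $\|\Psi_1\|_{\rm op}=T/|\Omega|$, we have $s=T(1+\lambda')\|\Lambda^*\|_1\le6T$. Hence $\mathrm{Gap}_k\ge\gamma_ks\sqrt{H/k}$, and the choice of $H$ gives the claim. $\square$
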